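\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\eps}{\epsilon}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}

\title{\LARGE \bf Size Bounds for Abstractions of Dynamical Systems
Generated by Lyapunov Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The level sets of $k$ Lyapunov functions partition the state space of a
dynamical system and generate a timed automaton with $k$ clocks. This report
bounds the size of the automaton when the functions are fixed and level sets
are added until all cells have diameter at most $\eps$.

For gradient-like systems in $\R^n$, $n\geq2$, and smooth non-degenerate
Lyapunov functions, three regimes are found. Any $n$ functions need
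$\Omega(\eps^{-2})$ slices and $\Omega(\eps^{-2n})$ cells, and both orders are
attained for stable linear systems. For $n<k<\kappa(n)$, the best functions
need $\Theta(\eps^{-1}\log(1/\eps))$ slices, and for $k\geq\kappa(n)$ they need
$\Theta(\eps^{-1})$. The threshold $\kappa(n)$ is independent of the system. It
is $2n-O(\log n)$, and equals $2n-1$ when $n-1$ is a power of two.

For stable linear systems, $n+1$ functions suffice to reduce the number of
cells to $\Theta(\eps^{-n})$, whereas quadratic functions need
$\Omega(\eps^{-2})$ slices for all $k<\kappa(n)$.
\end{abstract}

\section{Introduction}
A continuous system can be model checked once it has been replaced by a timed
automaton \cite{MB}. Sloth and Wisniewski \cite{SW,CDC} obtain the automaton
from $k$ Lyapunov functions. The level sets of each function cut the state
space into slices, and a clock measures the time spent in the current slice.
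The connected components of the intersections of slices are called cells and
serve as locations. In \cite[Prop.~9]{SW} it is shown that $n$ functions are
needed to make the cells in $\R^n$ arbitrarily small, and the existence results
of that report are stated for $n$ functions.

Later work on the method treats soundness and completeness
\cite{FMSD,NAHS,WS}. Sizes of abstractions have been optimized for rectangular
grids \cite{WRR} and bounded from below for general partitions by
rate-distortion theory \cite{DG}. These results do not address the constraint
that is particular to \cite{SW}: a cell can only be split by inserting an
entire level set. We are not aware of earlier estimates of the cost of this
constraint, and we consider the following problem.

\begin{problem}
Given a dynamical system and a number $k$, choose $k$ Lyapunov functions such
that the number of slices, or cells, needed for cells of diameter at most
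$\eps$ grows as slowly as possible when $\eps\to0$.
\end{problem}

The answer for slices is shown below. The first column of rates applies to
smooth non-degenerate Lyapunov functions of any gradient-like system
(Definitions~\ref{def:lyap} and \ref{def:system}). The second applies to
quadratic Lyapunov functions of a stable linear system on an invariant
ellipsoid.
\begin{center}
\begin{tabular}{c|c|c}
Functions & Smooth & Quadratic\\ \hline
$k=n$ & $\eps^{-2}$ & $\eps^{-2}$\\
$n<k<\kappa(n)$ & $\eps^{-1}\log(1/\eps)$ & $\eps^{-2}$\\
$k\geq\kappa(n)$ & $\eps^{-1}$ & $\eps^{-1}$
\end{tabular}
\end{center}
Each entry is a lower bound for every fixed family of functions and every
placement of the levels. Each entry is also attained by some family, except
that the upper left entry is only shown to be attained for systems with one
equilibrium. The threshold $\kappa(n)$ is close to $2n$; for instance,
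$\kappa(2)=3$, $\kappa(3)=5$ and $\kappa(5)=9$. Thus the optimal rate requires
about twice the number of clocks used in \cite{SW}.

The choice $k=n$ has two further costs. It requires $\Omega(\eps^{-2n})$ cells,
the square of the size of a grid, and the automaton is nondeterministic once
the partition is sufficiently fine. For stable linear systems, one more
function restores the order $\eps^{-n}$.

The number $\kappa(n)$ comes from nonsingular symmetric bilinear maps. Hopf
\cite{Hopf} related these maps to embeddings of projective spaces, and they
also govern real phase retrieval \cite{BCE,WX}. We use the known estimates for
them and do not improve these. The construction of an optimal family for
nonlinear systems uses Gromov's convex integration theorem \cite{Gromov,EM}.

\section{Preliminaries}
This section fixes the class of systems and introduces the two thresholds that
appear in the bounds.

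Let $n\geq2$. In a system $\Gamma=(X,f)$, the state space $X\subset\R^n$ is a
compact domain with smooth boundary, and $f$ is a smooth ($C^\infty$) vector
field defined near $X$, with flow $\phi_t$. The set $E$ of equilibria in $X$ is
assumed to be finite, nonempty and contained in the interior. We write
\[
r(x)=\min\{1,\operatorname{dist}(x,E)\},\qquad \dot\psi=d\psi(f).
\]
The letters $c$ and $C$ denote positive constants that may change from line to
line. They may depend on the system and the functions, but not on $\eps$ or the
levels. All estimates are for sufficiently small $\eps$.

\begin{definition}[Lyapunov Function]\label{def:lyap}
A smooth real function $\psi$, defined near $X$, is a Lyapunov function if
$d\psi=0$ on $E$ and $\dot\psi\leq-c\,r^2$ on $X$.
\end{definition}

This is the notion of \cite{Meyer} adopted in \cite[Def.~1]{SW}. The square is
omitted in \cite{SW}, but is needed since $\dot\psi=O(r^2)$. At $p\in E$, the
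Hessian $P$ of $\psi$ and $A=Df(p)$ satisfy $A\T P+PA<0$. Hence $P$ is
non-degenerate, and it is positive definite if and only if $A$ is Hurwitz. In
that case $p$ is called a sink.

\begin{definition}[Gradient-Like System]\label{def:system}
The system $\Gamma$ is gradient-like if $X$ is positively invariant and a
Lyapunov function exists. It is a stable linear system if $f(x)=Ax$,
$A+A\T<0$, and $X$ is the closed unit ball.
\end{definition}

All systems below are gradient-like. Such a system has a sink, namely a point
where a Lyapunov function attains its minimum on $X$. Morse-Smale systems
without closed orbits give examples \cite{Meyer}. Any Hurwitz system,
restricted to a sub-level set of a quadratic Lyapunov function, becomes a
stable linear system after a linear change of coordinates. This changes
diameters by a bounded factor only.

\begin{definition}[Thresholds]
A set of symmetric $n\times n$ matrices is nonsingular if for all nonzero
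$u,v\in\R^n$ it contains a matrix $P$ with $u\T Pv\neq0$. Let $\kappa(n)$ be
the least size of a nonsingular set of positive definite matrices. Let
$\iota(n)$ be the least $k$ such that $\RP^{n-1}$ immerses in $\R^{k-1}$.
\end{definition}

Nonsingularity depends only on the span of the set. It means that
$x\mapsto(x\T P_ix)_i$ has injective differential at every $x\neq0$. The next
proposition collects known facts.

\begin{proposition}\label{prop:kappa}
We have $n+1\leq\iota(n)\leq\kappa(n)\leq2n-1$ and
$\iota(n)\geq2n-O(\log n)$. If $n=2^j+1$ with $j\geq1$, then $\iota(n)=2n-2$
and $\kappa(n)=2n-1$.
\end{proposition}
\begin{proof}
A closed $(n-1)$-manifold does not immerse in $\R^{n-1}$, so
$\iota(n)\geq n+1$. Suppose that $R_1,\dots,R_k$ are smooth, positive and even
on $\R^n\setminus\{0\}$, and homogeneous of positive degree. If their joint
differential is everywhere injective, then $(R_2,\dots,R_k)$ immerses
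$\{R_1=1\}/\pm\cong\RP^{n-1}$. Thus
\begin{equation}\label{eq:imm}
D(R_1,\dots,R_k)\text{ injective}\ \Longrightarrow\ k\geq\iota(n),
\end{equation}
and in particular $\iota(n)\leq\kappa(n)$.

As in \cite{BCE}, take $2n-1$ vectors $w_i$, any $n$ of which are independent.
A nonzero vector is orthogonal to at most $n-1$ of them, so the matrices
$w_iw_i\T$ form a nonsingular set. Their span contains a positive definite
matrix and therefore has a basis of such matrices. Hence $\kappa(n)\leq2n-1$.

By \cite{Davis}, $\RP^{2(m+\alpha(m)-1)}$ does not immerse in
$\R^{4m-2\alpha(m)}$, where $\alpha(m)$ is the binary digit sum of $m$. This
gives the asymptotic bound. The immersion dimension of $\RP^{2^j}$ is
$2^{j+1}-1$ \cite[\S4]{MS}. Finally, for $n=2^j+1$, every nonsingular set of
symmetric matrices has at least $2n-1$ elements \cite[Thm.~2.1 and Sec.~5]{WX}.
\end{proof}

\section{Size of a Finite Partition}
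Let $\Psi=(\psi_1,\dots,\psi_k)$ be a family of smooth functions. For each $i$,
choose \emph{levels} $a_{i,1}<\dots<a_{i,m_i-1}$, and put $a_{i,0}=-\infty$ and
$a_{i,m_i}=\infty$. The \emph{slices} are the sets
\[
S_{i,g}=X\cap\psi_i^{-1}([a_{i,g-1},a_{i,g}]),\qquad 1\leq g\leq m_i.
\]
A nonempty set $S_{1,g_1}\cap\dots\cap S_{k,g_k}$ is an \emph{extended cell},
and its connected components are \emph{cells}. The \emph{mesh} of the partition
is the supremum of the diameters of the cells.

In the automaton of \cite{SW,CDC}, a transition labeled $\sigma_i$ leads from a
cell to each cell that it meets, whose index $g_i$ is lower by one and whose
other indices are the same. Its guard depends only on $S_{i,g_i}$. Hence, in a
deterministic automaton, each cell has at most one such neighbor for each $i$.

\begin{definition}[Size]
Among the partitions generated by $\Psi$ with mesh at most $\eps$, let
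$M_\Psi(\eps)$ be the least number $\sum_im_i$ of slices and $N_\Psi(\eps)$ the
least number of cells. Both are $\infty$ if there is no such partition. The
family is refinable if $M_\Psi(\eps)<\infty$ for all $\eps>0$.
\end{definition}

The number $N_\Psi$ counts the locations of the automaton. The number $M_\Psi$
counts the locations of the $k$ one-clock automata that are composed in
\cite[Prop.~3]{SW}, and also the pairs of time bounds to be computed. At time
zero, the abstraction replaces an initial state by a whole cell. Therefore,
lower bounds on these numbers also apply when reachable sets are to be
approximated within $\eps$ from every initial state.

\begin{proposition}\label{prop:basic}
The following statements hold.
\begin{enumerate}
\item If the mesh is at most $\eps$ and $K\subset X$ is connected with diameter
greater than $\eps$, then some $\psi_i$ is non-constant on $K$ and takes one of
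its levels as a value on $K$.
\item If $\Psi$ is refinable, then $D\Psi$ has rank $n$ on a dense set. In
particular, $k\geq n$.
\item For Lyapunov functions, $M_\Psi(\eps)\geq c\eps^{-1}$ and
$N_\Psi(\eps)\geq c\eps^{-n}$.
\end{enumerate}
\end{proposition}
\begin{proof}
If the conclusion of 1) fails, then $K$ lies in one slice of each function,
hence in one cell. If the rank is less than $n$ on an open set, then it is
constant on a smaller open set. There $\Psi$ is constant along an arc, and 1)
contradicts refinability.

For 3), fix an arc of a non-constant trajectory. It crosses each level at most
once, so it consists of at most $\sum_im_i$ consecutive pieces of diameter at
most $\eps$. The bound on $N_\Psi$ follows by comparing volumes.
\end{proof}

\section{Necessary Conditions for the Partitioning}
In this section, $\Psi$ consists of Lyapunov functions, and $p$ is a sink. We
add constants so that $\Psi(p)=0$. Fix a closed ball $U$ about $p$, contained
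in the interior of $X$, such that $U\cap E=\{p\}$ and
\[
c|x-p|^2\leq\psi_i(x)\leq C|x-p|^2\quad\text{on }U\text{ for all }i.
\]
Choose $0<b<\min_i\min_{\partial U}\psi_i$. Then choose $b'>0$ such that
$x\in U$ and $\min_i\psi_i(x)\leq b'$ imply $\max_i\psi_i(x)<b$.

\subsection{Partitions Generated by $n$ Functions}
Near the sink, a regular common level set of $n-1$ of the functions consists of
closed curves. Only the remaining function can cut such a curve, and it has a
maximum on the curve. We show that the values of these maxima fill intervals,
so that no finite set of special levels can take care of them.

\begin{proposition}[Forced Density of Levels]\label{prop:dense}
Let $k=n$ and let $\Psi$ be refinable. For each $i$ and each open interval
$J\subset(0,b')$, there are an open interval $J'\subset J$ and a constant $C$
with the following property. In every partition of mesh at most $\eps$, each
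point of $J'$ is within $C\eps^2$ of a level of $\psi_i$.
\end{proposition}
\begin{proof}
Let $G=(\psi_l)_{l\neq i}$. Fix $j\neq i$ and $a\in J$, and let $\mu$ be the
minimum of $\psi_j$ on the nonempty compact set $L=U\cap\psi_i^{-1}(a)$. Then
$\mu<b$. Both $\psi_i$ and $\psi_j$ decrease strictly along the trajectory from
a minimizer. Hence the open set
\[
O=\{x\in\operatorname{int}U\mid \psi_i(x)\in J,\ \psi_i(x)<a,\ \psi_j(x)<\mu\}
\]
is nonempty. By Proposition~\ref{prop:basic}, $G(O)$ has interior points. By
Sard's theorem, there is $x_0\in O$ such that $y_0=G(x_0)$ is a regular value
of $G$ on $\operatorname{int}U$.

Let $\gamma$ be the component of $U\cap G^{-1}(y_0)$ through $x_0$. Since
$\psi_j<\mu<b$ on $\gamma$, it meets neither $\partial U$ nor $L$. Thus
$\gamma$ is a smooth circle on which $\psi_i<a$, and
\[
\max_\gamma\psi_i\in[\psi_i(x_0),a)\subset J.
\]
Together with a tubular projection onto $\gamma$, the map $G$ gives coordinates
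near $\gamma$. Hence there are a closed ball $D$ about $y_0$ and a
diffeomorphism $\Theta$ from $D\times S^1$ onto a neighborhood of $\gamma$ with
$G(\Theta(y,\theta))=y$. The function
\[
h(y)=\max_\theta\psi_i(\Theta(y,\theta))
\]
is continuous, and $h(D)\subset J$ if $D$ is small. If $h$ were constant, a
maximum point of $\psi_i$ on $\gamma$ would be a local maximum point of
$\psi_i$ in $\R^n$. This is impossible, since $\dot\psi_i<0$ there.
Consequently, $h(D)$ contains an open interval $J'$.

Let $z\in J'$, and choose $y$ and $\theta_0$ with
$z=h(y)=\psi_i(\Theta(y,\theta_0))$. By compactness, there is a constant $C_0$,
independent of $z$, such that the arc
$\Theta(\{y\}\times[\theta_0,\theta_0+C_0\eps])$ has diameter greater than
$\eps$. On this arc, $G$ is constant. Moreover, $|\psi_i-z|\leq C\eps^2$ on the
arc, since the derivative in $\theta$ vanishes at $\theta_0$. The claim follows
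from part 1) of Proposition~\ref{prop:basic}.
\end{proof}

\begin{proposition}[Lower Bounds for $n$ Functions]\label{prop:lower_n}
Every family of $n$ Lyapunov functions satisfies
\[
M_\Psi(\eps)\geq c\eps^{-2}\quad\text{and}\quad N_\Psi(\eps)\geq c\eps^{-2n}.
\]
\end{proposition}
\begin{proof}
We may assume that $\Psi$ is refinable. Then $D\Psi$ is invertible at points
arbitrarily close to $p$, so $\Psi(U)$ contains an open box
$J_1\times\dots\times J_n\subset(0,b')^n$. Let $J_i'\subset J_i$ be given by
Proposition~\ref{prop:dense}. Each $J_i'$ contains at least $c\eps^{-2}$ levels
of $\psi_i$, which proves the first bound. These levels divide
$J_1'\times\dots\times J_n'$ into at least $c\eps^{-2n}$ boxes. The center of
each box has a preimage under $\Psi$, and no two of these preimages lie in the
same extended cell.
\end{proof}

The completeness criterion \cite[Prop.~8]{SW} assumes a deterministic
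automaton. The circle $\gamma$ shows that this assumption fails under
refinement.

\begin{proposition}[Loss of Determinism]\label{prop:det}
For every family of $n$ Lyapunov functions, there is $\eps_0>0$ such that no
partition with finitely many cells and mesh less than $\eps_0$ generates a
deterministic automaton.
\end{proposition}
\begin{proof}
We may assume that $\Psi$ is refinable. Take $i$ and $\gamma$ as in the proof
of Proposition~\ref{prop:dense}. By refinability, $\psi_i$ is not constant on
$\gamma$. Choose $z$ strictly between its extreme values, and an arc
$\beta:[0,1]\to\gamma$ with distinct end points such that $\psi_i=z$ at both
ends and $\psi_i\geq z$ on the arc. Put $\eps_0=|\beta(1)-\beta(0)|$.

Suppose that the automaton is deterministic. For each $j\neq i$, fix a slice of
$\psi_j$ containing $\gamma$. The cells determined by these slices and
$S_{i,g}$ are said to have height $g$. We claim that if $I\subset[0,1]$ is a
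closed interval on which $\psi_i\circ\beta\geq a_{i,g-1}$, then
$\beta(I)\cap S_{i,g}$ meets at most one cell of height $g$.

For $g=m_i$, this holds because $\beta(I)$ is connected. Suppose that it holds
for $g+1$ and fails for $g$. The cells of height $g$ are finitely many disjoint
compact sets. Hence there are $t<t'$ in $I$, with $t'-t$ minimal, such that
$\beta(t)$ and $\beta(t')$ lie in different cells of height $g$. By minimality,
$\psi_i\circ\beta>a_{i,g}$ on $(t,t')$, with equality at $t$ and $t'$. By the
claim for $g+1$, both points lie in one cell of height $g+1$. This cell has two
transitions labeled $\sigma_i$, a contradiction.

Apply the claim with $I=[0,1]$ and $z\in[a_{i,g-1},a_{i,g}]$. It places
$\beta(0)$ and $\beta(1)$ in one cell, so the mesh is at least $\eps_0$.
\end{proof}

\subsection{Partitions Generated by Fewer Than $\kappa(n)$ Functions}
For $k>n$, the map $\Psi$ may be an immersion outside $E$. However, its
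quadratic part at the sink is singular if $k<\kappa(n)$. This forces a number
of levels of order $1/\eps$ at each dyadic distance from the sink, down to
$\sqrt\eps$.

\begin{proposition}[Logarithmic Lower Bound]\label{prop:lower_log}
Every family of $k<\kappa(n)$ Lyapunov functions satisfies
\[
M_\Psi(\eps)\geq c\eps^{-1}\log(1/\eps).
\]
\end{proposition}
\begin{proof}
The Hessians $P_i$ of the functions at $p$ are positive definite. Since
$k<\kappa(n)$, there are unit vectors $u,v$ with $u\T P_iv=0$ for all $i$. Put
$h_i(t)=\psi_i(p+tu)$. As $\nabla\psi_i(p+tu)=tP_iu+O(t^2)$, there is a small
$t_0>0$ such that
\[
h_i'(t)\geq ct,\qquad|v\T\nabla\psi_i(p+tu)|\leq Ct^2
\]
for $0\leq t\leq t_0$. For $\sqrt\eps\leq t\leq t_0$ and $|s|\leq\eps$,
Taylor's formula gives
\[
|\psi_i(p+tu+sv)-h_i(t)|\leq C(\eps t^2+\eps^2)\leq C\eps t^2.
\]
We apply Proposition~\ref{prop:basic} to the segment $|s|\leq\eps$. For each
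$t\in[\sqrt\eps,t_0]$, it yields an index $i$ and a level $a$ of $\psi_i$ with
$|a-h_i(t)|\leq C\eps t^2$. If the same pair $(i,a)$ occurs for $t<t'$, then
\[
c(t'^2-t^2)\leq h_i(t')-h_i(t)\leq C\eps t'^2,
\]
and hence $\log t'-\log t\leq C\eps$. The number of pairs is therefore at least
$\log(t_0/\sqrt\eps)/(C\eps)$.
\end{proof}

\section{Partitioning the State Space with Few Slices}
We now construct families that attain the lower bounds. Two remarks apply to
all the constructions. First, the levels may be moved slightly without
affecting the estimates. By Sard's theorem, the level sets and $\partial X$ can
thus be made to meet transversally, as required in \cite{SW}. Second, a subset
of $\R^n$ given by a bounded number of non-strict polynomial inequalities of
bounded degree has a bounded number of components \cite{Milnor}. For a
polynomial family on the unit ball, it therefore suffices to count extended
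cells.

\begin{proposition}[Upper Bounds for $n$ Functions]\label{prop:upper_n}
If $\Gamma$ has only one equilibrium, then there are $n$ Lyapunov functions
with $M_\Psi(\eps)=O(\eps^{-2})$. For a stable linear system, they can be taken
to be quadratic and to satisfy $N_\Psi(\eps)=O(\eps^{-2n})$.
\end{proposition}
\begin{proof}
Choose affine coordinates in which the sink is $0$ and $Df(0)+Df(0)\T<0$. For
small $\eta>0$, the functions $q_i=|x|^2+\eta x_i^2$ satisfy
$\dot q_i\leq-c|x|^2$ on a ball $B$ about $0$. All trajectories in the compact
set $X$ converge to the sink, so $\phi_T(X)\subset B$ for some $T$. In the
linear case, take $B=X$ and $T=0$. The map $\phi_T$ is bi-Lipschitz on $X$, and
the functions $\psi_i=q_i\circ\phi_T$ are Lyapunov functions.

Use equally spaced levels with gap $\delta^2$. Each $x_i^2$ is a linear
combination of $q_1,\dots,q_n$, so it varies by $O(\delta^2)$ on the image of a
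cell under $\phi_T$. This image is connected, so $x_i$ varies by $O(\delta)$ on
it. Thus the mesh is $O(\delta)$, with $O(\delta^{-2})$ slices and
$O(\delta^{-2n})$ extended cells.
\end{proof}

For larger families, the levels are concentrated near the critical values.

\begin{proposition}[Choice of Levels]\label{prop:levels}
Let $d\geq2$ and $s\in\{d-1,d\}$. Suppose that for some $\theta>0$, all $i$,
and all $x,y\in X$ with $|y-x|\leq\theta r(x)$,
\begin{subequations}\label{eq:cond}
\begin{align}
\operatorname{dist}(\psi_i(x),\psi_i(E))&\leq Cr(x)^d,\label{eq:conda}\\
|\Psi(y)-\Psi(x)|&\geq c\,r(x)^s|y-x|.\label{eq:condb}
\end{align}
\end{subequations}
Then $M_\Psi(\eps)=O(\eps^{-1})$ if $s=d-1$, and
$M_\Psi(\eps)=O(\eps^{-1}\log(1/\eps))$ if $s=d$.
\end{proposition}
\begin{proof}
For small $\delta>0$, give $\psi_i$ the levels $\psi_i(p)\pm t_j$, where
$p\in E$ and
\begin{equation}\label{eq:levels}
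t_j=\begin{cases}((j+1)\delta)^d&\text{if }s=d-1,\\
\delta^{d+1}(1+\delta)^j&\text{if }s=d.\end{cases}
\end{equation}
Here $j=0,1,\dots$ runs until $t_j$ exceeds the oscillation of $\psi_i$ on $X$.
The number of levels is $O(\delta^{-1})$ and $O(\delta^{-1}\log(1/\delta))$,
respectively. It remains to show that the mesh is $O(\delta)$.

Let $e$ be a cell containing a point $x$ with $r(x)\geq\delta$, and put
$t=\operatorname{dist}(\psi_i(x),\psi_i(E))$. An interval between consecutive
levels that contains $\psi_i(x)$ has length at most
$d\delta(t^{1/d}+\delta)^{d-1}$ in the first case, and at most
$\delta t+2\delta^{d+1}$ in the second. By \eqref{eq:conda},
\[
|\Psi(y)-\Psi(x)|\leq C_1\delta\,r(x)^s\quad\text{for all }y\in e,
\]
with a constant $C_1$. Put $C_2=2C_1/c$, with $c$ from \eqref{eq:condb}, and
$C_3=\max\{1,C_2/\theta\}$.

If a cell contains a point $x$ with $r(x)\geq C_3\delta$, then by
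\eqref{eq:condb} it contains no point at distance exactly $C_2\delta$ from $x$.
Being connected, it has diameter at most $2C_2\delta$. Any other cell is a
connected subset of the $C_3\delta$-neighborhood of the finite set $E$, and has
diameter at most $2C_3\delta$.
\end{proof}

Every family of Lyapunov functions satisfies \eqref{eq:conda} with $d=2$.

\subsection{One Additional Function}
\begin{proposition}[Upper Bounds for $n+1$ Functions]\label{prop:upper_log}
Every gradient-like system has $n+1$ Lyapunov functions with
$M_\Psi(\eps)=O(\eps^{-1}\log(1/\eps))$. For a stable linear system, they can
be taken to be polynomials of degree at most three that also satisfy
$N_\Psi(\eps)=O(\eps^{-n})$.
\end{proposition}
\begin{proof}
Choose $0<\rho<1$ such that the balls of radius $\rho$ about the equilibria are
disjoint. Let $\chi$ be smooth and non-decreasing on $[0,\infty)$, with
$\chi(t)=t^2$ near $0$ and $\chi(t)=1$ for $t\geq\rho/2$. Define
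$H:\R^n\to\R^n$ by
\[
H(x)=p+\chi(|x-p|)(x-p)
\]
in the ball about $p\in E$, and by $H(x)=x$ elsewhere. In this ball, $DH$ is
symmetric with eigenvalues $\chi(t)$ and $\chi(t)+t\chi'(t)$, where $t=|x-p|$.
Hence, on all of $\R^n$,
\begin{equation}\label{eq:H}
c\,r^2I\leq DH\leq Cr^2I.
\end{equation}
Let $\psi$ be a Lyapunov function, and put
\[
\Psi=(\psi,\ \psi+\eta H_1,\ \dots,\ \psi+\eta H_n).
\]
Since $\dot H_i=O(r^3)$, these are Lyapunov functions for small $\eta>0$. If
$|y-x|\leq r(x)/2$, integration of \eqref{eq:H} along the segment gives
$(y-x)\T(H(y)-H(x))\geq c\,r(x)^2|y-x|^2$. As $H$ is a linear function of
$\Psi$, \eqref{eq:cond} holds with $s=d=2$. This proves the first statement.

In the linear case, take $\psi=|x|^2$ and $H(x)=|x|^2x$, which satisfies
\eqref{eq:H} on the unit ball. The functions are then $|x|^2$ and
$|x|^2(1+\eta x_i)$. The logarithms of their positive levels \eqref{eq:levels}
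are equally spaced with gap $\log(1+\delta)$. The ball $|x|^2\leq\delta^3$
meets $O(1)$ extended cells. The remaining slices of $|x|^2$ are shells with
inner radii $\rho_j=\delta^{3/2}(1+\delta)^{j/2}\leq1$ and thickness at most
$\delta$. The $j$th shell is a union of $O(1+(\rho_j/\delta)^{n-1})$ sets of
diameter $O(\delta)$. On each of these sets, the logarithms of all the
functions vary by $O(\delta)$, so the set meets $O(1)$ extended cells. The
geometric sum $\sum_j\rho_j^{n-1}$ is $O(1/\delta)$. Thus the number of
extended cells is $O(\delta^{-1}\log(1/\delta)+\delta^{-n})=O(\delta^{-n})$.
\end{proof}

\subsection{Optimal Refinement}
To remove the logarithm, the Hessians are made nonsingular at all equilibria.
At a saddle they are indefinite, while $\kappa(n)$ is defined by positive
definite matrices. The following observation shows that saddles require no
additional functions.

\begin{proposition}\label{prop:index}
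A nonsingular linear space $W$ of symmetric matrices that contains a positive
definite matrix contains invertible matrices of every index $0,\dots,n$.
\end{proposition}
\begin{proof}
After a congruence, $I\in W$. Choose $P\in W$ with the largest number of
distinct eigenvalues. Suppose that an eigenspace of $P$ contains orthonormal
vectors $u,v$. There is $Q\in W$ with $u\T Qv\neq0$, so the compression of $Q$
to this eigenspace is not scalar. By first-order perturbation theory, the
eigenvalue splits in $P+tQ$ for small $t\neq0$, while distinct eigenvalues
remain distinct. This contradicts the choice of $P$. Hence $P$ has $n$ distinct
eigenvalues, and the matrices $P-\lambda I$ realize every index.
\end{proof}

The local models will be joined by convex integration. Let $Y$ be a manifold and
$\mathcal R$ an open set of 1-jets of maps $Y\to\R^m$. The jets at $y\in Y$
with a given value and a given restriction to a hyperplane $\tau\subset T_yY$
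form an $m$-dimensional affine space. The set $\mathcal R$ is \emph{ample} if
every path component of its intersection with any such space has the whole
space as its convex hull; empty intersections are allowed. We use the following
form of Gromov's theorem \cite{Gromov}, \cite[Thm.~18.4.1]{EM}.

\emph{Let $\mathcal R$ be open and ample. Suppose that it has a continuous
section over $Y$ which, near a closed set $Z$, is the 1-jet of a smooth map.
Then there is a smooth map $Y\to\R^m$ which agrees with that map near $Z$ and
whose 1-jet lies in $\mathcal R$ everywhere.}

\begin{proposition}[Upper Bound for $\kappa(n)$ Functions]\label{prop:upper_opt}
Every gradient-like system has $\kappa(n)$ Lyapunov functions with
$M_\Psi(\eps)=O(\eps^{-1})$.
\end{proposition}
\begin{proof}
Let $\psi$ be a Lyapunov function, and put $m=\kappa(n)-1\geq n$. Enlarge $X$
by a thin collar to a compact domain $X'$ such that $d\psi\neq0$ on
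$X'\setminus E$. Let $\xi=\ker d\psi$ on this set. We construct a smooth map
$F$ to $\R^m$ whose differential is injective on $\xi$, and which is quadratic
in suitable coordinates at each equilibrium.

\emph{Local models.} Let $W$ be the span of a nonsingular set of $\kappa(n)$
positive definite matrices. By minimality, $\dim W=m+1$. By the Morse lemma and
Proposition~\ref{prop:index}, there are coordinates $z$ centered at $p\in E$ in
which $\psi=\psi(p)+z\T Q_0z$ with $Q_0\in W$. Extend $Q_0$ to a basis
$Q_0,\dots,Q_m$ of $W$, and put $F_p=(z\T Q_jz)_{j=1}^m$. Nonsingularity and
compactness of the unit sphere give
\begin{equation}\label{eq:local}
|D(\psi,F_p)(z)v|\geq c|z||v|.
\end{equation}
In particular, $dF_p$ is injective on $\xi$ for $z\neq0$.

\emph{A continuous section.} Consider the bundle over $X'\setminus E$ of
injective linear maps $\xi\to\R^m$. Its fiber is path connected, since $m>n-1$.
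The inclusions $\xi\subset\R^n\subset\R^m$ define a section $\omega$.

Choose small disjoint closed balls $B_p$ inside the coordinate charts. Join
them to $\partial X'$ by disjoint tubes $T_p\cong D^{n-1}\times[0,1]$, such
that $T_p$ meets the balls only in its bottom, which lies in $\partial B_p$,
and meets $\partial X'$ only in its top. Thin neighborhoods of parallel
segments in a generic direction will do. Let $Y_0$ be the closure of
$X'\setminus\bigcup_p(B_p\cup T_p)$.

Each $Y_0\cap B_p$ is a disc, so $\omega$ and $dF_p|_\xi$ are homotopic
sections over it. By homotopy extension, there is a section over $Y_0$ that
equals $dF_p|_\xi$ on these discs. Extend it by $dF_p|_\xi$ over
$B_p\setminus\{p\}$. It is now defined on the bottom and the side of each tube.
Their union is a deformation retract of the tube, so the section extends to all
of $X'\setminus E$.

\emph{Convex integration.} Let $Y=\operatorname{int}X'\setminus E$, and let
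$\mathcal R$ consist of the jets whose linear part $\Lambda$ is injective on
$\xi$. This set is open. To see that it is ample, fix $\Lambda$ on a hyperplane
$\tau$. If $\tau=\xi$, then all or none of the extensions belong to
$\mathcal R$. Otherwise, choose $w\in\xi\setminus\tau$. The extensions are
parametrized by $\Lambda w\in\R^m$. If $\Lambda$ is not injective on
$\tau\cap\xi$, then none of them belongs to $\mathcal R$. If it is, then the
condition is $\Lambda w\notin\Lambda(\tau\cap\xi)$. This subspace has
codimension $m-n+2\geq2$, so its complement is path connected and has convex
hull $\R^m$.

Let $Z$ be a union of smaller closed balls about the equilibria, with their
centers removed. The values of a jet and its derivative normal to $\xi$ are not
restricted by $\mathcal R$. Using cut-off functions, we complete the section
above to a section of $\mathcal R$ that equals the 1-jet of $F_p$ near $Z$.
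Gromov's theorem gives a smooth map $F$ on $Y$ such that $dF$ is injective on
$\xi$ and $F=F_p$ near each $p$. It extends smoothly over $E$.

\emph{The Lyapunov functions.} Put
\[
\Psi=(\psi,\ \psi+\eta F^1,\ \dots,\ \psi+\eta F^m),
\]
where $F^j$ are the components of $F$. Since $dF=0$ on $E$, we have
$\dot F^j=O(r^2)$, so these are Lyapunov functions for small $\eta>0$. The
differential of $\Psi$ is injective on $X\setminus E$. By \eqref{eq:local} and
compactness, $|D\Psi(x)v|\geq c\,r(x)|v|$ on $X$. For $y$ near $x$, Taylor's
formula gives
\[
|\Psi(y)-\Psi(x)|\geq c\,r(x)|y-x|-C|y-x|^2.
\]
Thus \eqref{eq:cond} holds with $d=2$, $s=1$ and a small $\theta$, and
Proposition~\ref{prop:levels} applies.
\end{proof}

A family can be enlarged by functions without levels, at the cost of one slice
each. Therefore, the first column of rates in the introduction follows from
Propositions~\ref{prop:basic}, \ref{prop:lower_n}, \ref{prop:lower_log},
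\ref{prop:upper_n}, \ref{prop:upper_log} and \ref{prop:upper_opt}.

\section{Partitioning Linear Systems Using Homogeneous Polynomials}
The construction for linear systems in \cite{SW} starts from quadratic
functions. For $\dot x=-x$, all of these satisfy the condition
$\psi=\alpha\dot\psi$ of \cite[Prop.~11]{SW}. In the quadratic class, the gap
at $\kappa(n)$ is a full factor $1/\eps$, and raising the degree lowers the
threshold by only $O(\log n)$.

\begin{definition}[Lyapunov Form]
A Lyapunov form of a stable linear system is a homogeneous polynomial $\psi$
with $\psi>0$ and $\dot\psi<0$ outside the origin.
\end{definition}

Forms of degree greater than two are degenerate at the origin, so they are not
covered by Definition~\ref{def:lyap}.

\begin{proposition}[Thresholds for Forms]\label{prop:forms}
Let $\Gamma$ be a stable linear system. Consider either quadratic Lyapunov
forms and $k_0=\kappa(n)$, or Lyapunov forms of arbitrary degrees and
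$k_0=\iota(n)$.
\begin{enumerate}
\item If $n\leq k<k_0$, then every family of $k$ forms satisfies
$M_\Psi(\eps)\geq c\eps^{-2}$ and $N_\Psi(\eps)\geq c\eps^{-n-1}$. Some family
satisfies $M_\Psi(\eps)=O(\eps^{-2})$.
\item If $k\geq k_0$, then some family of $k$ forms satisfies
$M_\Psi(\eps)=O(\eps^{-1})$ and $N_\Psi(\eps)=O(\eps^{-n})$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $d_i$ be the degree of $\psi_i$, which is even. The functions
$R_i=\psi_i^{1/d_i}$ generate the same partitions as the $\psi_i$. They are
even, Lipschitz, homogeneous of degree one, and smooth outside the origin.

1) By the definition of $\kappa(n)$, or by \eqref{eq:imm}, there are unit
vectors $u,v$ with $dR_i(u)v=0$ for all $i$. By homogeneity, the same holds at
$tu$ for all $t>0$. Fix $t_0>0$ such that all the sets
$\{R_i\leq3t_0R_i(u)\}$ lie in $X$. For $t\in[t_0,2t_0]$ and $|s|\leq\eps$,
\[
|R_i(tu+sv)-tR_i(u)|\leq C\eps^2.
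\]
By Proposition~\ref{prop:basic}, for each such $t$ there is an $i$ for which
$tR_i(u)$ is within $C\eps^2$ of a level of $R_i$. One index $i$ serves a set
of values $t$ of measure at least $t_0/k$. Among the levels of this $R_i$ in
$[t_0R_i(u)/2,\,3t_0R_i(u)]$, choose a maximal $\eps^2$-separated subset. Its
$(C+1)\eps^2$-neighborhood has measure at least $c$, so it has at least
$c\eps^{-2}$ elements. This proves the bound on $M_\Psi$.

The chosen levels lie in a bounded interval. Hence at least half of the gaps
between consecutive ones have length between $\eps^2$ and $C\eps^2$. The
corresponding shells lie in $X$, stay away from the origin, and have total
volume at least $c$. Each shell is a union of cells. In polar coordinates, such
a cell has angular measure $O(\eps^{n-1})$ and length $O(\eps^2)$ on each ray,
so its volume is $O(\eps^{n+1})$. This proves the bound on $N_\Psi$. The last
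statement follows from Proposition~\ref{prop:upper_n}.

2) We first find forms $F_1,\dots,F_{k_0-1}$ of a common even degree $d$ such
that $(|x|^d,F)$ has injective differential outside the origin. In the
quadratic case, apply a congruence to a nonsingular set of $\kappa(n)$ positive
definite matrices so that one of them becomes $I$, and use the others. In the
general case, regard an immersion $\RP^{n-1}\to\R^{k_0-1}$ as an even map on
the unit sphere. Approximate it in the $C^1$ norm by a polynomial map, and take
the even part. This is still an immersion of the sphere. Multiplying its terms
by powers of $|x|^2$ makes it homogeneous without changing it on the sphere.

For small $\eta>0$, the functions $|x|^d$ and $|x|^d+\eta F_j$ are Lyapunov
forms. By compactness of the sphere and homogeneity, they satisfy
\eqref{eq:cond} with $s=d-1$, which gives the bound on $M_\Psi$. The positive
levels \eqref{eq:levels} correspond to levels of the Lipschitz functions $R_i$
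with constant gap $\delta$. Hence a cube of side $\delta$ meets $O(1)$ extended
cells, and there are $O(\delta^{-n})$ of these in total.
\end{proof}

\section{Conclusion}
The cost of refining the abstraction of \cite{SW} with a fixed family of smooth
non-degenerate Lyapunov functions has been estimated. For every gradient-like
system, $n$ functions require $\Omega(\eps^{-2n})$ locations and eventually
give a nondeterministic automaton. The optimal order of the number of slices
has been determined for all $k>n$. It is $\eps^{-1}$ if and only if
$k\geq\kappa(n)$. For quadratic functions of stable linear systems, the same
threshold separates the orders $\eps^{-2}$ and $\eps^{-1}$.

The upper bounds concern the diameters of the cells. The resulting automata are
sound with the time bounds of \cite[Prop.~7]{SW}, but their timing error has
not been estimated here. It remains open whether $n$ functions can attain
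$O(\eps^{-2})$ slices for every system with several equilibria. The optimal
number of cells for quadratic families with $n<k<\kappa(n)$ is also open; its
order lies between $\eps^{-n-1}$ and $\eps^{-2n}$.

\begin{thebibliography}{99}
\bibitem{MB} O. Maler and G. Batt, ``Approximating continuous systems by timed
automata,'' in \emph{Formal Methods in Systems Biology}, LNCS 5054, Springer,
2008.
\bibitem{SW} C. Sloth and R. Wisniewski, ``Proofs for an abstraction of
continuous dynamical systems utilizing Lyapunov functions,'' arXiv:1008.3222,
2010.
\bibitem{CDC} C. Sloth and R. Wisniewski, ``Abstraction of continuous dynamical
systems utilizing Lyapunov functions,'' in \emph{Proc. 49th IEEE Conf. Decision
and Control}, 2010.
\bibitem{FMSD} C. Sloth and R. Wisniewski, ``Verification of continuous
dynamical systems by timed automata,'' \emph{Formal Methods in System Design},
vol.~39, pp.~47--82, 2011.
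\bibitem{NAHS} C. Sloth and R. Wisniewski, ``Complete abstractions of dynamical
systems by timed automata,'' \emph{Nonlinear Analysis: Hybrid Systems}, vol.~7,
pp.~80--100, 2013.
\bibitem{WS} R. Wisniewski and C. Sloth, ``Completeness of Lyapunov
abstraction,'' arXiv:1308.5333, 2013.
\bibitem{WRR} A. Weber, M. Rungger, and G. Reissig, ``Optimized state space
grids for abstractions,'' arXiv:1711.01637, 2017.
\bibitem{DG} G. Delimpaltadakis and G. Gleizer, ``An information theory of
finite abstractions and their fundamental scalability limits,''
arXiv:2512.03977, 2025.
\bibitem{Hopf} H. Hopf, ``Systeme symmetrischer Bilinearformen und euklidische
Modelle der projektiven R\"aume,'' \emph{Vierteljschr. Naturforsch. Ges.
Z\"urich}, vol.~85, pp.~165--177, 1940.
\bibitem{BCE} R. Balan, P. Casazza, and D. Edidin, ``On signal reconstruction
without phase,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~20, pp.~345--356,
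2006.
\bibitem{WX} Y. Wang and Z. Xu, ``Generalized phase retrieval: measurement
number, matrix recovery and beyond,'' \emph{Appl. Comput. Harmon. Anal.},
vol.~47, pp.~423--446, 2019; arXiv:1605.08034.
\bibitem{Gromov} M. Gromov, \emph{Partial Differential Relations}. Springer,
1986.
\bibitem{EM} Y. Eliashberg and N. Mishachev, \emph{Introduction to the
$h$-Principle}. American Mathematical Society, 2002.
\bibitem{Meyer} K. R. Meyer, ``Energy functions for Morse Smale systems,''
\emph{Amer. J. Math.}, vol.~90, pp.~1031--1040, 1968.
\bibitem{Davis} D. M. Davis, ``A strong non-immersion theorem for real
projective spaces,'' \emph{Ann. of Math.}, vol.~120, pp.~517--528, 1984.
\bibitem{MS} J. Milnor and J. Stasheff, \emph{Characteristic Classes}.
Princeton University Press, 1974.
\bibitem{Milnor} J. Milnor, ``On the Betti numbers of real varieties,''
\emph{Proc. Amer. Math. Soc.}, vol.~15, pp.~275--280, 1964.
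\end{thebibliography}

\end{document}
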